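# A Bounded Number of Convex Programs for Arbitrarily Many Multiplicative Constraints of Bounded Tropical Rank and Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex programs with any number of additional constraints $f_i(x)f_j(x)\le c_{ij}$, where the factors are positive convex functions. Suppose that the matrix $(\ln c_{ij})$ has tropical rank at most $k$ and that the factors have logarithmic range at most $L$. For fixed $k$ and $L$, we find an $\epsilon$-approximate solution by solving $\epsilon^{-k/2-o(1)}$ convex programs, however many factors and constraints there are. The exponent $k/2$ is optimal, and the bound on the range cannot be dropped. In contrast, already for $k=2$ the number of convex sets needed to approximate the feasible region in advance is unbounded.

## 1 Introduction

Let $I$ and $J$ be disjoint finite sets, whose elements we call rows and columns, and let $p=|I|+|J|$. We consider

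$$(P)\qquad\begin{array}{ll}\text{minimize}&f_0(x)\\ \text{subject to}&x\in X,\quad f_i(x)f_j(x)\le c_{ij}\quad(i\in I,\ j\in J).\end{array}$$

Here $X\subseteq R^n$ is compact and convex, all the functions are continuous and convex, and $0<c_{ij}\le\infty$. Each factor has a known lower bound $\alpha_i>0$ on $X$. Let $E$ be the set of pairs with $c_{ij}<\infty$, and assume that every index occurs in $E$. The same function may serve as both a row and a column.

Write $f=(f_i)_{i\in I\cup J}$ and
$$U(\epsilon)=\{\,u\mid u\ge\alpha;\ u_iu_j\le(1+\epsilon)c_{ij}\text{ for all }ij\in E\,\}.$$
A point $x\in X$ is *$\epsilon$-feasible* if $f(x)\in U(\epsilon)$. It is an *$\epsilon$-approximate solution* if moreover $f_0(x)\le z^*$, where $z^*$ is the optimum value of $(P)$, or $+\infty$ if $(P)$ is infeasible. To *solve* $(P)$ is to find such a point or to report correctly that $(P)$ is infeasible.

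For a single constraint, Yamamoto [15] encloses short arcs of the hyperbola $u_1u_2=1$ in convex sets and solves one convex program for each. Call a list of convex sets whose union lies between $U(0)$ and $U(\epsilon)$ a *cover*. With chords, Yamamoto obtains a cover of size $O(\epsilon^{-1/2})$ on a fixed range. He then searches it by branch-and-bound, with a worst-case bound of the same order.

This raises a question. Does branching only skip members of a cover on favorable instances, or can its worst case be far better than that of every cover? For one constraint on a fixed range it gains at most a constant factor. We shall show that for many constraints the gain can be unbounded.

Two parameters enter. The first is the tropical rank of $(\ln c_{ij})$, recalled in Section 2. The second is the *range*. Writing $c_{ji}=c_{ij}$, we say that the range is at most $L$ if
$$\min_j\frac{c_{ij}}{\alpha_i\alpha_j}\le e^L\qquad\text{for every }i\in I\cup J.$$
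For one constraint the range is $\ln(\xi_{max}/\xi_{min})$ in the notation of [15].

**Theorem 1.1** *Let $k\ge1$, $L\ge1$ and $0<\epsilon\le1/16$ be given, and let $(P)$ have tropical rank at most $k$ and range at most $L$. There is a constant $C$, depending only on $k$ and $L$, for which the following hold.*

*(a) A deterministic branch-and-bound method solves $(P)$ with at most*
$$C\,\epsilon^{-k/2}\exp\bigl(O(k(\ln\ln(1/\epsilon))^2)\bigr)$$
*convex programs over $X$.*

*(b) A randomized method solves $(P)$ with probability at least $2/3$ using at most*
$$C\,\epsilon^{-k/2}(\ln(1/\epsilon))^{O(k\ln(k+1))}$$
*convex programs over $X$, and $O(|E|)$ further operations on real numbers per program.*

Each program adds to $X$ only $O(|E|)$ constraints, each linear in the factors with nonnegative coefficients. We assume that the programs are solved exactly, together with their multipliers. Our constant $C$ is doubly exponential in $k$. In (a) we do not claim that the branches can be selected efficiently.

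Under the same hypotheses with $k$ even, a cover may need $(p/k)^{k/2}\lfloor L/(4\sqrt\epsilon)\rfloor^k$ sets (Theorem 2.2). No method based on convex programs over $X$ can lower the exponent $k/2$, or avoid a factor exponential in $L$ when $k\ge2$ (Theorem 6.2).

A multiplicative constraint is a reverse convex constraint [13] in the space of the factors. Kuno, Konno and Yamamoto [8] treated it parametrically, and Benson [1] gave a branch-and-bound method for several such constraints. In the approximation schemes of Vavasis [14] and of Mittal and Schulz [11], the exponent grows with the number of nonconvex directions. That number is unbounded in Theorem 1.1.

One can sometimes merge constraints first. If $c_{ij}=\min_{t\le r}\beta_{it}\beta_{jt}$, the system reduces to the $r$ constraints $(\max_i f_i/\beta_{it})(\max_j f_j/\beta_{jt})\le1$. The least such $r$ is the Barvinok rank, which Develin, Santos and Sturmfels [3] show to be unbounded even at tropical rank two. They also identify tropical rank with the dimension of a polyhedral complex, and Eppstein and Löffler [4] bound the size of such complexes by a polynomial when the dimension is fixed. Placing a grid on either description gives a cover, so neither removes the dependence on $p$. We know of no earlier bound for this class that does.

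Several of our tools are borrowed. The chords are those of [15], and inner approximation by tangents is classical [10]. Lemma 4.1 is a quantitative relative of the description of tropical rank by chains for zero-one matrices [3, Proposition 4.3]. Bounding the rounds of an algorithm by a forbidden triangular pattern is an idea of Fabiański et al. [5]. The lower bounds use the midpoint argument of [9] and the hiding sets of [7].

Section 2 treats tropical rank and covers. Section 3 defines the subproblems and the possible branches, and Section 4 bounds the depth of the tree. Section 5 proves Theorem 1.1, and Section 6 gives the lower bounds. The hypotheses on $k$, $L$ and $\epsilon$ in Theorem 1.1 are assumed throughout.

## 2 Tropical Rank and Covers

Put $\gamma_{ij}=\gamma(i,j)=\ln c_{ij}$ and $a_i=\ln\alpha_i$. A square array is *regular* if its diagonal sum is finite and strictly smaller than the sum along every other permutation. Adding real constants to rows or columns preserves regularity. A regular array has no repeated row or column, and its principal subarrays are regular.

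The *tropical rank* [3] is the largest order of a regular array $(\gamma(i_s,j_t))_{s,t}$ with $i_s\in I$ and $j_t\in J$. For example, take a matrix of ordinary rank $k$ over any field, and impose $f_if_j\le1$ wherever its entry is nonzero. A regular array then gives a minor with exactly one nonzero term, so the tropical rank is at most $k$.

Let
$$V=\{\,v\mid v\ge a;\ v_i+v_j\le\gamma_{ij}\text{ for all }ij\in E\,\}.$$
Let $T$ consist of the points of $V$ at which every index belongs to a tight pair. By raising the coordinates one at a time, we see that every point of $V$ lies below a point of $T$.

**Lemma 2.1** *Take $k+1$ conditions $v_{i_t}\ge y_t$, with all $i_t$ in $I$ or all in $J$. Then $T$ does not shatter them; that is, some pattern of truth values is attained by no $v\in T$.*

Proof: Otherwise, for each $t$ there is $v^t\in T$ that violates the $t$-th condition only. Let $i_tj_t$ be tight at $v^t$. For $s\ne t$ we have
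$$\gamma(i_t,j_t)-y_t<v^t_{j_t}\le\gamma(i_s,j_t)-y_s.$$
Hence $(\gamma(i_s,j_t))$ is regular of order $k+1$, a contradiction. □

**Theorem 2.2** *For even $k$ and every integer $q\ge3$, there is a system with $p=kq$ factors, tropical rank at most $k$ and range $L$, every cover of which has at least $q^{k/2}\lfloor L/(4\sqrt\epsilon)\rfloor^k$ members.*

Proof: A *block* has $q$ rows and $q$ columns, each numbered $1,\dots,q$. Put $c_{ij}=1$ when the two numbers differ and $c_{ij}=\infty$ when they agree. Take $k/2$ blocks with no constraints between them, and let every $\alpha_i$ be $e^{-L/2}$. The range is $L$.

A $3\times3$ submatrix of a block has at most one infinite entry in each row and column, so it has two permutations with $\gamma$-sum zero. A regular array therefore has at most two diagonal entries in each block, and the tropical rank is at most $k$.

In one block, define a point $u(l,s,t)$ for $1\le l\le q$ and $0\le s,t\le L/2$ as follows. Row $l$ has value $e^s$ and the other rows have value $e^{-t}$. Column $l$ has value $e^t$ and the other columns have value $e^{-s}$. This point satisfies the constraints of the block.

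Restrict $s$ and $t$ to positive multiples of $2\sqrt\epsilon$. For any two distinct points $u(l,s,t)$ and $u(l',s',t')$, some pair in $E$ takes the values $(e^y,e^{-y})$ and $(e^{y'},e^{-y'})$ with $|y-y'|\ge2\sqrt\epsilon$:

- if $l\ne l'$, use row $l$ and column $l'$;
- if $l=l'$ and $s\ne s'$, use row $l$ and another column;
- if $l=l'$ and $t\ne t'$, use column $l$ and another row.

At the midpoint this pair has product $\cosh^2((y-y')/2)>1+\epsilon$.

Choosing one such point in each block gives the stated number of points of $U(0)$. No convex subset of $U(\epsilon)$ contains two of them. □

## 3 Approximation by Chords and Tangents

A *node* is a vector $\ell\in V$, regarded as a guessed lower bound on a point $v\in V$. It determines
$$b_i=\min_j(\gamma_{ij}-\ell_j),\qquad d_{ij}=b_i+b_j-\gamma_{ij}.$$
Every $v\in V$ with $v\ge\ell$ satisfies $v\le b$. Also $b_i\le a_i+L$ and $d_{ij}\le b_i-\ell_i\le L$.

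When positive, $d_{ij}$ is the logarithmic length of the arc of $u_iu_j=c_{ij}$ inside the box $u\le e^b$. We call $ij\in E$ *long* if $d_{ij}>\sqrt\epsilon$. Define
$$\begin{aligned}
h_{ij}(u)&=\tfrac12e^{d_{ij}/2}\bigl(u_ie^{-b_i}+u_je^{-b_j}\bigr),\\
U_{out}(\ell)&=\{\,u\mid\alpha\le u\le e^b;\ h_{ij}(u)\le\cosh(d_{ij}/2)\text{ whenever }d_{ij}>0\,\},\\
U_{in}(\ell)&=\{\,u\mid u\in U_{out}(\ell);\ h_{ij}(u)\le1\text{ for every long }ij\,\}.
\end{aligned}$$
The line $h_{ij}=\cosh(d_{ij}/2)$ is the chord of the arc, and $h_{ij}=1$ is the parallel tangent. Let $(P_{out}(\ell))$ and $(P_{in}(\ell))$ be the convex programs that minimize $f_0(x)$ over $x\in X$ with $f(x)$ in the respective set.

**Lemma 3.1** *Every node $\ell$ has the following properties.*

*(a) $U_{in}(\ell)\subseteq U(\epsilon)$.*

*(b) Let $v\in V$ with $v\ge\ell$, and put $s_{ij}=\gamma_{ij}-v_i-v_j$. Then*
$$h_{ij}(e^v)\le\cosh(d_{ij}/2)-\tfrac12e^{-d_{ij}/2}(1-e^{-s_{ij}}).\tag{3.1}$$
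*In particular, $U_{out}(\ell)$ contains every $u$ with $\alpha\le u\le e^v$.*

*(c) Suppose that some pair is long, and let $\zeta\le\infty$ be the optimum value of $(P_{in}(\ell))$. There are multipliers $\lambda_{ij}\ge0$ on the long pairs, not all zero, such that*
$$\sum\lambda_{ij}\bigl(h_{ij}(f(x))-1\bigr)\ge0\tag{3.2}$$
*for every $x\in X$ with $f(x)\in U_{out}(\ell)$ and $f_0(x)<\zeta$.*

Proof: The arithmetic-geometric mean inequality gives $u_iu_j\le c_{ij}h_{ij}(u)^2$. This proves (a) for the pairs with $d_{ij}>0$, since $\cosh^2(\sqrt\epsilon/2)\le1+\epsilon$. For the other pairs, $u\le e^b$ suffices.

For (b), the numbers $A=e^{v_i-b_i}$ and $B=e^{v_j-b_j}$ are at most one. Hence $A+B\le1+AB=1+e^{-d_{ij}-s_{ij}}$, which is (3.1).

The points $x$ in (c) form a convex set on which the convex functions $h_{ij}(f(x))-1$, for long $ij$, are never all negative. If the set is empty, any multipliers will do. Otherwise, the vectors dominating a vector of values of these functions form a convex set disjoint from the open negative orthant. A separating hyperplane gives $\lambda$. □

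For linear data, $\lambda$ is read from a dual optimum solution or from a certificate of infeasibility.

We now define the branches. Put
$$K=2k+7.$$
A long pair is *wide* if $d_{ij}>K^{-4}$, and *narrow* otherwise. A *move* $m$ on a long pair $ij$ is given by two numbers $(y_i,y_j)$. It replaces $\ell_i$ by $\max\{\ell_i,y_i\}$ and $\ell_j$ by $\max\{\ell_j,y_j\}$, and we denote the result by $\ell^m$. The move is *valid for $v$* if $v_i\ge y_i$ and $v_j\ge y_j$.

With $d=d_{ij}$, the available moves and their *costs* $\kappa$ are as follows.

- A wide pair has the row move $(b_i-3d/4,\ a_j)$ and the column move $(a_i,\ b_j-3d/4)$. Each has cost $\kappa=8K^8e^{L/2}$.
- For a narrow pair put $\sigma=\max\{d^2,\sqrt\epsilon/K^2\}$, so that $\sigma\le d$. Its moves are
$$\bigl(b_i-(t+1)\sigma,\ \ b_j-d+(t-1)\sigma\bigr),\qquad t=0,1,\dots,\lfloor2d/\sigma\rfloor.$$
Each has cost $\kappa=6d/\sigma$ and satisfies $y_i+y_j=\gamma_{ij}-2\sigma$.

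Let $w_{ij}=\frac14\min\{d_{ij},K^{-4}\}^2$. We define a probability distribution $\nu$ on the moves. Choose a long pair with probability proportional to $\lambda_{ij}w_{ij}$, and then choose one of its moves uniformly.

**Lemma 3.2** *Let $v\in V$ satisfy $v\ge\ell$ and $\sum\lambda_{ij}(h_{ij}(e^v)-1)\ge0$. Then*
$$\sum_{m\text{ valid for }v}\nu(m)\kappa(m)\ge1.\tag{3.3}$$

Proof: Put $R_{ij}=1+(h_{ij}(e^v)-1)/w_{ij}$. By hypothesis, its mean over the random pair is at least one. It therefore suffices to prove two facts about each long pair:

1. $R_{ij}$ is at most the cost of a move divided by the number of moves.
2. If $R_{ij}>0$, then one of the moves is valid.

We drop the subscript $ij$ and put $g_i=b_i-v_i\ge0$ and $g_j=b_j-v_j\ge0$.

Suppose the pair is wide. By (3.1), $R\le4K^8\cosh(d/2)\le\kappa/2$. If neither move is valid, then $g_i,g_j>3d/4$. Hence
$$h(e^v)<e^{-d/4}\le1-K^{-4}/8\le1-w,$$
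and $R<0$.

Suppose the pair is narrow, so that $d\le9^{-4}$. Then $\cosh(d/2)-1\le d^2/7$, which gives $R\le2$. There are at most $3d/\sigma=\kappa/2$ moves, so the first fact holds. If $R>0$, then $h(e^v)>1-d^2/4$, and (3.1) yields
$$1-e^{-s}\le2e^{d/2}\left(\tfrac17+\tfrac14\right)d^2\le0.8\,d^2.$$
Thus $s\le d^2\le\sigma$. Since $g_i+g_j=d+s\le2d$, the integer $t=\lfloor g_i/\sigma\rfloor$ indexes a move. We have $g_i<(t+1)\sigma$ and $g_j\le d-(t-1)\sigma$, so this move is valid. □

## 4 Length of a Chain of Moves

A *chain* is a finite sequence of moves applied in succession, starting from the node $a$, such that every resulting vector lies in $V$. We bound its length in terms of $k$, $L$ and $\epsilon$ alone. Throughout this section $v\in V$ is the last vector of the chain, so every move of the chain is valid for $v$.

**Lemma 4.1** *A chain has at most $G=2(8K^5L)^k$ moves on wide pairs.*

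Proof: By symmetry it suffices to bound the row moves by $G/2$. Number them $1,\dots,N$ in order. Let the $t$-th act on the pair $i_tj_t$ and impose the bound $y_t$ on row $i_t$. Put
$$Z(s,t)=\gamma(i_s,j_t)-y_s-a_{j_t},\qquad\delta=K^{-4}/4.$$
Since $v\in V$, all entries of $Z$ are nonnegative.

Let $b$ and $d$ be taken just before move $t$. Then $\gamma(i_t,j_t)-y_t=b_{j_t}-d/4$, whereas $\gamma(i_s,j_t)-y_s\ge b_{j_t}$ for $s<t$. Therefore
$$Z(t,t)\le L,\qquad Z(s,t)\ge Z(t,t)+\delta\quad(s<t).\tag{4.1}$$

Let $\eta=\delta/(k+1)$ and $Q=1+\lceil L/\eta\rceil\le4K^5L$, and suppose that $N\ge(2Q)^k$. Starting from $A_0=\{1,\dots,N\}$, do the following for $l=0,\dots,k$.

Put $t_l=\min A_l$ and split $A_l$ into at most $Q$ classes. One class consists of the $s$ with $Z(s,t_l)\ge Z(t_l,t_l)$; its least element is $t_l$. The remaining $s$ have $Z(s,t_l)\in[0,L)$, and we classify them by $\lfloor Z(s,t_l)/\eta\rfloor$. Take a largest class. Let $r_l$ be its least element and $A_{l+1}$ the rest of it.

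By induction $|A_l|\ge(2Q)^{k-l}$ for $l\le k$, so all $k+1$ rounds can be carried out. For either kind of class we have $Z(r_l,t_l)\le Z(t_l,t_l)$ and
$$Z(r_{l'},t_l)\ge Z(r_l,t_l)-\eta\qquad(l'>l).$$
For $l'<l$ we have $r_{l'}<t_l$, so (4.1) gives
$$Z(r_{l'},t_l)\ge Z(r_l,t_l)+\delta\qquad(l'<l).$$

A permutation other than the identity uses at least one entry with $l'<l$. Its sum therefore exceeds the diagonal sum by at least $\delta-k\eta>0$. We have found a regular array of order $k+1$, a contradiction. □

For narrow pairs the cost of a move is governed by an interval of scales. The next proof shows that each scale is used at most $k$ times.

**Lemma 4.2** *A chain has at most $F=4k\ln\ln(1/\epsilon)$ moves on narrow pairs, and the product of their costs is at most $(6K)^F\epsilon^{-k/2}$.*

Proof: Associate with each such move the nonempty interval $[\sigma,d/K]$. We claim that no number $\tau$ lies in $k+1$ of these intervals.

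Suppose it does. Number these moves $0,\dots,k$ in order, and let $i_tj_t$ be their pairs. Put $S(i,j)=\gamma_{ij}-v_i-v_j\ge0$. Each of the moves satisfies
$$(v_i-y_i)+(v_j-y_j)+S(i,j)=2\sigma\le2\tau,\tag{4.2}$$
and all three terms are nonnegative. So the array $(S(i_s,j_t))$ has diagonal sum at most $2(k+1)\tau$.

Take another permutation, and let $t$ be the largest index that it moves. It uses two entries $S(i_t,j_s)$ and $S(i_{s'},j_t)$ with $s,s'<t$. By (4.2) for moves $s$ and $s'$, the upper bounds just before move $t$ satisfy
$$b_{i_t}\le\gamma(i_t,j_s)-v_{j_s}+2\tau,\qquad b_{j_t}\le\gamma(i_{s'},j_t)-v_{i_{s'}}+2\tau.$$
Add these inequalities and subtract $\gamma(i_t,j_t)\ge v_{i_t}+v_{j_t}$. This gives
$$K\tau\le d_{i_tj_t}\le S(i_t,j_s)+S(i_{s'},j_t)+4\tau.$$
The permutation thus has sum at least $(2k+3)\tau$. The array is regular of order $k+1$, and this contradiction proves the claim.

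The intervals with $\sigma=\sqrt\epsilon/K^2$ have a common point, so there are at most $k$ of them. Every other interval contains $[d^2,d^{5/4}]$, where $\epsilon<d^2\le K^{-8}$. It therefore contains $\exp(-1.6^r)$ for some integer $r$ with $1\le r\le\ln\ln(1/\epsilon)/\ln1.6$. By the claim and $\ln\ln(1/\epsilon)\ge1$, there are at most $F$ moves in all.

Finally, all the intervals lie in $[\sqrt\epsilon/K^2,\,1/K^2]$. Integrating the claim with respect to $d\tau/\tau$ gives
$$\sum\ln\frac{d}{K\sigma}\le k\ln\frac1{\sqrt\epsilon}.$$
Since $\kappa=6K\cdot d/(K\sigma)$, the bound on the product follows. □

Thus a chain has at most $F+G$ moves, and the product of all their costs is at most
$$\Pi=(8K^8e^{L/2})^G\,(6K)^F\,\epsilon^{-k/2}.\tag{4.3}$$

## 5 Branch-and-Bound Method

Let $\omega$ be the objective value of the incumbent. An infeasible program has value $+\infty$.

**Procedure $S(\ell)$**

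S1: Solve $(P_{out}(\ell))$. If its value is at least $\omega$, return.

S2: If its optimum solution is $\epsilon$-feasible, make that solution the incumbent and return.

S3: Solve $(P_{in}(\ell))$ and obtain the multipliers of Lemma 3.1 (c). If its value is below $\omega$, make its optimum solution the incumbent.

S4: Select a set $M$ of moves. Call $S(\ell^m)$ for every $m\in M$ with $\ell^m\in V$.

By Lemma 3.1 (a), the incumbent is always $\epsilon$-feasible, and Step S3 is reached only when some pair is long.

There are two rules for Step S4. The *random rule* draws a single move from $\nu$. The *deterministic rule* takes the set given by the next lemma, which depends on $X$ only through $\nu$.

We use two standard facts about a set system of VC dimension at most $D$ on a finite ground set.

- It has at most $(eN/D)^D$ traces on any $N\ge D$ points [12].
- For every probability distribution and $0<\theta\le1$, some set of $O((D/\theta)\ln(2/\theta))$ points meets every member of probability at least $\theta$ [6, 2].

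Say that a move has *level* $r$ if $2^{r-1}<\kappa(m)\le2^r$. Put $\kappa'(m)=C_1kr^32^r$, where $C_1\ge1$ is a sufficiently large absolute constant.

**Lemma 5.1** *There is a set $M$ of moves with $\sum_{m\in M}1/\kappa'(m)\le1$ that contains a valid move for every $v\in T$ satisfying (3.3).*

Proof: Consider the sets $\{m\mid m\text{ is valid for }v\}$ for $v\in T$. Validity is the conjunction of one row condition and one column condition. By Lemma 2.1 and the first fact, these sets have at most $(10e)^{2k}<2^{10k}$ traces on any $10k$ moves. Their VC dimension is thus less than $10k$.

Let $\nu_r$ be the total probability of level $r$, and put $\theta_r=2^{-r}/(r(r+1))$. For each level with $\nu_r\ge\theta_r$, apply the second fact to the conditional distribution on that level, with $\theta=\theta_r/\nu_r$. This gives at most $C_1kr^32^r\nu_r$ moves. Let $M$ be their union. Then $\sum_{m\in M}1/\kappa'(m)\le\sum_r\nu_r=1$.

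If $M$ contains no valid move for $v\in T$, then the valid moves of each level $r$ have probability less than $\theta_r$. The left side of (3.3) is then less than $\sum_{r\ge1}1/(r(r+1))=1$. □

**Branch-and-Bound Method**

1: If $a\notin V$, report that $(P)$ is infeasible and stop. Otherwise let $\omega:=+\infty$.

2: With the deterministic rule, call $S(a)$ once. With the random rule, call it $\lceil2\Pi\rceil$ times.

3: Return the incumbent. If there is none, report that $(P)$ is infeasible.

The children of a node need not cover it. The multiplier inequality (3.2) is what allows the remainder to be discarded.

**Proof of Theorem 1.1:** If $(P)$ is infeasible, either output is correct. Otherwise, take an optimum solution $x^*$ and a point $v^*\in T$ with $v^*\ge\ln f(x^*)$. We must show that $\omega\le z^*$ at the end.

Consider a call $S(\ell)$ with $\ell\le v^*$ and $\omega>z^*$. By Lemma 3.1 (b), $x^*$ is feasible for $(P_{out}(\ell))$. So the call passes Step S1, and a return in Step S2 makes $\omega\le z^*$.

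If $\omega>z^*$ still holds after Step S3, then $\zeta>z^*$, so (3.2) holds at $x^*$. The functions $h_{ij}$ are nondecreasing, so Lemma 3.2 applies to $v^*$. We have shown:

$(*)$ *Either the call attains $\omega\le z^*$ before Step S4, or it reaches Step S4 and (3.3) holds for $v^*$.*

Note also that a move valid for $v^*$ gives $\ell^m\le v^*$, and hence $\ell^m\in V$.

(a) Suppose that $\omega>z^*$ throughout. The root satisfies $a\le v^*$. By $(*)$ and Lemma 5.1, every visited node below $v^*$ has a visited child below $v^*$. This is impossible, since chains have length at most $F+G$. The method is therefore correct.

To count the nodes, give each the weight $\prod1/\kappa'(m)$, taken over the chain leading to it. By Lemma 5.1, the weights at any one depth sum to at most one. So the number of nodes is at most $F+G+1$ times the largest product $\prod\kappa'(m)$ along a chain.

For a wide pair, $\kappa'/\kappa$ depends only on $k$ and $L$. For a narrow pair, $\kappa\le6/d\le6/\sqrt\epsilon$, so $\kappa'/\kappa=O(k\ln^3(1/\epsilon))$. By (4.3), the number of nodes is at most
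$$C'(k,L)\,(F+G+1)\,\bigl(O(k^2\ln^3(1/\epsilon))\bigr)^F\epsilon^{-k/2}.$$
Each node solves at most two convex programs. Substituting $F=4k\ln\ln(1/\epsilon)$ gives (a).

(b) For a node $\ell$ reached by a chain, let $\Pi(\ell)\ge1$ be the largest product of costs along a continuation of that chain, possibly empty. We claim that, if $\ell\le v^*$, the call $S(\ell)$ ends with $\omega\le z^*$ with probability at least $1/\Pi(\ell)$.

Use induction on the greatest length of a continuation. By $(*)$, we need only consider the case in which Step S4 is reached and (3.3) holds. Since $\Pi(\ell)\ge\kappa(m)\Pi(\ell^m)$, the probability is at least
$$\sum_{m\text{ valid for }v^*}\frac{\nu(m)}{\Pi(\ell^m)}\ \ge\ \frac1{\Pi(\ell)}\sum_{m\text{ valid for }v^*}\nu(m)\kappa(m)\ \ge\ \frac1{\Pi(\ell)}.$$

Each call $S(a)$ thus succeeds with probability at least $1/\Pi$, whatever the earlier calls did. All $\lceil2\Pi\rceil$ calls fail with probability at most $e^{-2}<1/3$.

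One call solves at most $2(F+G+1)$ programs, and $(6K)^F=(\ln(1/\epsilon))^{4k\ln(6K)}$. This gives the stated count. Computing $b$ and $d$, drawing a move and testing membership in $V$ take $O(|E|)$ operations per node. □

## 6 Lower Bounds

We now allow any method that knows $c$, $\alpha$, $\epsilon$ and the functions, but learns about $X$ only by solving convex programs over it. The objectives and the added convex constraints are arbitrary.

An answer consists of a point of $X$, unless the program is infeasible, and a convex set $D$ that misses $X$. The set $D$ certifies optimality or infeasibility. It is the set of better points satisfying the added constraints, or the larger convex set excluded by multipliers. The same answer is correct for any set that contains the point and misses $D$. The method must work whichever correct answers it receives.

**Lemma 6.1** *Let $u^1,\dots,u^N\in U(0)$ with $N\ge2$, and suppose that*
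$$X_0=\operatorname{conv}\{(u^s+u^t)/2\mid s\ne t\}$$
*misses $U(\epsilon)$. Then every method that solves $(P)$ with probability at least $2/3$ needs at least $N/3$ convex programs in the worst case.*

Proof: Let $f_i(x)=x_i$ and $f_0=0$, and put $X_s=\operatorname{conv}(X_0\cup\{u^s\})$. The only correct output for $X_0$ is that $(P)$ is infeasible. That output is wrong for every $X_s$.

A convex set $D$ that misses $X_0$ meets at most one $X_s$. Indeed, suppose that it contains $\mu u^s+(1-\mu)x$ and $\mu'u^t+(1-\mu')x'$, where $s\ne t$ and $x,x'\in X_0$. Then $\mu,\mu'>0$. Average these two points with weights proportional to $\mu'$ and $\mu$. The result has equal coefficients on $u^s$ and $u^t$, so it lies in $X_0$, a contradiction.

On $X_s$, give the same answers as on $X_0$ for as long as they are correct. Suppose the method solves at most $N'$ programs, and choose $s$ uniformly. The runs on $X_0$ and $X_s$ differ with probability at most $N'/N$. The method thus errs on $X_s$ with probability at least $2/3-N'/N$, which forces $N'\ge N/3$. □

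**Theorem 6.2** *The following hold for methods that succeed with probability at least $2/3$.*

*(a) If $\epsilon\le1/(6k)$, some system of tropical rank $k$ and range $L$ requires $\frac13(6k\epsilon)^{-k/2}$ convex programs.*

*(b) If $L\ge4$, some system of tropical rank at most two and range $L$ requires $\frac13\lfloor e^{L/2}/2\rfloor$ convex programs.*

Proof: In both parts let every $\alpha_i$ be $e^{-L/2}$.

For (a), take $k$ constraints with right side one on disjoint pairs of factors. Give the $t$-th pair the value $(e^{\theta_t},e^{-\theta_t})$, where $\theta$ runs over a grid of mesh $\rho=\sqrt{6k\epsilon}$ in $[-1/2,1/2]^k$. There are $(\lfloor1/\rho\rfloor+1)^k\ge\rho^{-k}$ such points. At the midpoint of any two, the concave function $\sum_i\ln u_i$ is at least
$$2\ln\cosh(\rho/2)\ge\rho^2/5>k\epsilon.$$
The same bound holds throughout $X_0$. On $U(\epsilon)$ this function is at most $k\epsilon$, so Lemma 6.1 applies.

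For (b), take one block of Theorem 2.2 with $q=\lfloor e^{L/2}/2\rfloor$, and let $u^l=u(l,L/2,L/2)$. A point of $X_0$ is a convex combination $\sum_l\mu_lu^l$ with every $\mu_l\le1/2$. Hence there are $l\ne l'$ with $\mu_l\ge1/q$ and $\mu_{l'}\ge1/(2q)$. The product of row $l$ and column $l'$ is at least $e^L/(2q^2)\ge2>1+\epsilon$, so Lemma 6.1 applies again. □
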